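# A short proof of the spectral volatility estimation rate on the real line with known invariant law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Reiß's risk bound, with rate $N^{-s/(2s+3)}$ on compact sets, for the spectral volatility estimator from low frequency data. The diffusion is stationary and uniformly elliptic, its Lipschitz drift points inwards and tends to infinity, and its invariant law is known. The original integrability hypothesis on the eigenfunction is not needed. The boundedness of the higher derivatives of the drift, used in the original proof, is relaxed to exponential growth. Wavelet levels too fine for the sample size are excluded, and an example shows that the original argument fails without such a restriction.

## 1 Introduction

Suppose that a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0,\tag{1.1}$$

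is observed at the times $0,\Delta,\dots,N\Delta$ with $\Delta>0$ fixed. The quadratic variation is then inaccessible, but $\sigma$ is determined by the invariant density and one eigenpair of the transition operator (Hansen, Scheinkman, and Touzi 1998). For reflected diffusions and regularity $s$, the resulting estimator attains the minimax rate $N^{-s/(2s+3)}$ (Gobet, Hoffmann, and Reiß 2004). The extension to the real line, with known invariant law, is Theorem 3.3 in (Reiß 2004). The process is mapped to $(0,1)$ by its distribution function, and the wavelet expansion is refined near the endpoints, where the eigenfunction is singular.

The proof in (Reiß 2004), the only one we know, works in the degenerate energy space of the generator. It needs weighted Sobolev estimates for the bias and the variance, and a perturbation theorem for operators that are not symmetric in that space. For reflected diffusions, (Chorowski and Trabs 2016) use a residual bound and a Weyl inequality in $L^2$, see also (Chorowski 2018). We borrow this step. In their argument the $L^2$-error must be smaller than the final rate by the factor that is lost in differentiation.

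Our proof rests on three observations.

(a) A Sturm comparison bounds the eigenfunction pointwise. Its integrability therefore need not be assumed.

(b) It suffices to estimate the eigenfunction in $L^2(0,1)$ at the final rate. This is a problem about symmetric matrices.

(c) One further use of the eigenvalue equation gives the same rate for the derivative in the interior, because the transition operator is smoothing.

The idea behind (c) comes from numerical analysis, compare the interior estimates in (Nitsche and Schatz 1974) and the iterated Galerkin method in (Sloan 1976). No weighted norm is used, and no lemma is taken from the statistical papers above. We do make explicit a growth condition on the drift, a restriction on the finest wavelet level and, for very large resolution, an upper truncation. Remark 3.4 compares these with the original statement.

Section 2 fixes the model, Section 3 states the result, and Section 4 contains the proof. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,1)$, and also $\|\cdot\|$ for operator norms. Constants in $\lesssim$ and $\sim$ never depend on the sample size, the resolution or the wavelet index. We put $w(y):=\min(y,1-y)$.

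## 2 The diffusion model

The coefficients are Lipschitz continuous and satisfy

$$0<\sigma_0\le\sigma\le\sigma_1,\qquad \lim_{x\to\pm\infty}b(x)=\mp\infty.\tag{2.1}$$

For an integer $s\ge2$ we assume $\sigma\in C_b^s(\mathbb R)$, $b\in C^{s-1}(\mathbb R)$ and, for some $c>0$,

$$|b^{(\ell)}(x)|\lesssim e^{c|x|},\qquad 0\le \ell\le s-2.\tag{2.2}$$

For $s\le3$, condition (2.2) follows from Lipschitz continuity.

Let $a:=\sigma^2/2$. The invariant density $\mu$ is proportional to $a^{-1}\exp(\int_0^x b/a)$, so that $(a\mu)'=b\mu$. With its distribution function $M$ we set

$$Y_n:=M(X_{n\Delta}),\qquad S:=(a\mu^2)\circ M^{-1}\in C^s(0,1).$$

We use the following classical facts, see (Hansen, Scheinkman, and Touzi 1998) and, for the oscillation theorem, (Weidmann 1987). The chain $(Y_n)$ is reversible with uniform marginals. Its transition operator is $P=e^{\Delta L}$, where $Lg=(Sg')'$ is selfadjoint on $L^2(0,1)$ and

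$$S(y)g'(y)=\int_0^y Lg,\qquad g\in\mathcal D(L).\tag{2.3}$$

Since $|\sigma'-2b/\sigma|\to\infty$ at infinity, the spectrum of $L$ consists of simple eigenvalues $0>\nu>\nu_2>\cdots\to-\infty$. Thus $P$ is compact with eigenvalues $1>\kappa>\kappa_2>\cdots>0$, where $\kappa=e^{\Delta\nu}$. The eigenfunction $u$ belonging to $\nu$ has exactly one zero.

We take $\|u\|=1$ and $u<0$ near $0$. As $\int_0^1u=0$, the function $G(y):=-\int_0^yu$ is positive on $(0,1)$, and (2.3) reads

$$u'=-G''=qG,\qquad q:=|\nu|/S.\tag{2.4}$$

Hence $u\in C^{s+1}(0,1)$, $u'>0$ and

$$\sigma^2(x)=\frac{2\nu\int_0^{M(x)}u}{u'(M(x))\,\mu^2(x)}.\tag{2.5}$$

## 3 Construction of the estimator

We use a regular wavelet basis on the interval, for instance that of (Cohen, Daubechies, and Vial 1993).

**3.1 Definition.** *Let $(\psi_\lambda)$ be an orthonormal basis of $L^2(0,1)$ formed by the constant $\mathbf 1$, on level $-1$, and by $C^1$-wavelets with indices $\lambda=(j,k)$, $j\ge0$, $k=\frac12,\frac32,\dots,2^j-\frac12$. We write $|\lambda|:=j$ and require that*

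- *$\psi_\lambda$ vanishes outside $I_\lambda:=\{y\in[0,1]:|y-k2^{-j}|\le C_02^{-j}\}$;*
- *$\|\psi_\lambda\|_\infty\lesssim2^{j/2}$ and $\|\psi_\lambda'\|_\infty\lesssim2^{3j/2}$;*
- *from some level $j_0$ on, $\psi_\lambda$ is orthogonal to the polynomials of degree at most $s$.*

Every point lies in boundedly many $I_\lambda$ of each level. Taylor's formula gives

$$|\langle f,\psi_\lambda\rangle|\lesssim2^{-j\ell}\|f^{(\ell)}\|_{L^2(I_\lambda)},\qquad 0\le\ell\le s+1,\quad j\ge j_0.\tag{3.1}$$

For $J=J_N\in\mathbb N$ and fixed $\varepsilon\in(0,\frac1{2s})$, the index set of (Reiß 2004) is

$$\Lambda(J,\varepsilon):=\big\{(j,k):\ j\le J\ \text{ or }\ 2^{-J/\varepsilon}<w(k2^{-j})<2^{(J-j)/(1-\varepsilon)}\big\}.$$

Our half-integer labels ensure that the outermost wavelets are not excluded merely because $w(0)=0$. This agrees with the count in Remark 4.4 of that paper.

**3.2 Definition.** *We call $\Lambda$ admissible if either*

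(i) *$\Lambda=\Lambda(J,\varepsilon)$ and $2^{J/\varepsilon}\lesssim N$, or*

(ii) *$\Lambda$ is obtained from $\Lambda(J,\varepsilon)$ by deleting the levels $j>J$ with $2^j>N2^{-J}$.*

Choice (ii) is available for all $J$ and $\varepsilon$. Let $V$ be the span of $(\psi_\lambda)_{\lambda\in\Lambda}$ and $\Pi$ the orthogonal projection onto $V$. Define the symmetric operator $\hat P$ on $V$ by

$$\langle\hat Pf,g\rangle:=\frac1{2N}\sum_{n=1}^N\big(f(Y_{n-1})g(Y_n)+f(Y_n)g(Y_{n-1})\big).$$

Let $\hat\kappa$ be its largest eigenvalue below $1$, let $\hat u$ be a corresponding eigenfunction, and put $\hat\nu:=\Delta^{-1}\log\hat\kappa$. The spectral estimator is

$$\hat\sigma^2(x):=\frac{2\hat\nu\int_0^{M(x)}\hat u}{\hat u'(M(x))\,\mu^2(x)},\qquad\text{truncated to }[\sigma_0^2,\sigma_1^2].\tag{3.2}$$

We set it to $\sigma_0^2$ where the quotient is undefined. It does not depend on the normalization of $\hat u$.

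**3.3 Theorem.** *Grant the assumptions of Section 2, let $M$ and $\mu$ be known, and let $\Lambda$ be admissible. Then for every sequence $J=J_N$ and every $\delta\in(0,\frac12)$*

$$\big(2^{-2Js}+N^{-1}2^{3J}\big)^{-1}\int_{M^{-1}(\delta)}^{M^{-1}(1-\delta)}|\hat\sigma^2(x)-\sigma^2(x)|^2\mu(x)\,dx=O_P(1).$$

*If $J\to\infty$ and $2^{4J}=o(N)$, either or both truncations in (3.2) may be omitted. In particular, $2^J\sim N^{1/(2s+3)}$ gives $N^{s/(2s+3)}\|\hat\sigma^2-\sigma^2\|_{L^2(K)}=O_P(1)$ for every compact $K\subset\mathbb R$.*

**3.4 Remark.** For $2^J\sim N^{1/(2s+3)}$ and $\frac1{2s+3}\le\varepsilon<\frac1{2s}$, the theorem applies to the unmodified set $\Lambda(J,\varepsilon)$ and needs no upper truncation. It differs from the printed statement in (Reiß 2004) as follows.

1. That paper assumes that $u\circ M$ and its derivative lie in $L^p(\mu)$ for some $p>2$, and it takes $\varepsilon<(p-2)/(2ps)$. We need no such assumption. Its cut-offs for $\hat\nu$ and for the norms of $\hat u$ are also unnecessary.
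2. Its theorem does not list a condition like (2.2). Its Lemma 4.1 and Proposition 4.3, on which the proof rests, assume the stronger condition $b'\in C_b^{s-2}(\mathbb R)$. For $s\ge4$ we claim nothing without (2.2).
3. It does not restrict the finest level. At the optimal $J$, Example 4.5 shows that its argument fails for every $\varepsilon<\frac1{2s+3}$. For these $\varepsilon$ we prove the bound with choice (ii), and we claim nothing for the unmodified set.
4. Its proof is carried out for the optimal $J$. We cover every $J$, using the upper truncation when $J\not\to\infty$ or $2^{4J}\ne o(N)$.

## 4 Mathematical results

Put

$$r_N^2:=2^{-2Js}+N^{-1}2^{3J},\qquad t_N^2:=2^{-2Js}+N^{-1}2^{2J}.$$

Along subsequences on which $r_N$ stays away from zero, the theorem is trivial because of the truncation. We therefore assume $r_N\to0$, that is, $J\to\infty$ and $2^{3J}=o(N)$. Then $t_N\le r_N$ and $t_N\lesssim2^{-J/2}$. We fix $I:=[\delta,1-\delta]$.

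For $\lambda=(j,k)$ let $m:=\min(k,2^j-k)\ge\frac12$. On a level $j>J$, membership in $\Lambda(J,\varepsilon)$ means

$$2^{j-J/\varepsilon}<m<m_j:=2^{J-(j-J)\varepsilon/(1-\varepsilon)}.\tag{4.1}$$

This forces $j<J/\varepsilon$ and leaves at most $4m_j$ indices on level $j$. The numbers $m_j$ decrease geometrically from $2^J$. The numbers $2^jm_j$ increase geometrically and reach $2^{J/\varepsilon}$ at $j=J/\varepsilon$. For both admissible choices we thus have

$$|\Lambda|\lesssim2^J,\qquad\sum_{\lambda\in\Lambda}2^{|\lambda|}\lesssim N,\tag{4.2}$$

where in case (ii) the second bound follows from the first.

Let $\Lambda^\circ$ be the set of $\lambda\in\Lambda$ for which $I_\lambda$ meets $I$, and let $\Pi^\circ$ be the corresponding projection. If $\lambda\in\Lambda^\circ$ has level $j>J$, then $\delta\le2^{J-j}+C_02^{-j}$. So all levels in $\Lambda^\circ$ are at most $J+O(1)$.

**4.1 Lemma.** *For every $\alpha>0$ and $0\le\ell\le s$ we have $|u^{(\ell)}|\lesssim w^{-\ell-\alpha}$ on $(0,1)$.*

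*Proof.* By symmetry it suffices to consider $y=M(x)\to0$, and we may take $\alpha<\frac12$. From $(a\mu)'=b\mu$ we get

$$M(x)\inf_{\xi\le x}b(\xi)\le\int_{-\infty}^xb\mu\le a(x)\mu(x).$$

Hence $(\log M)'=\mu/M\to\infty$ as $x\to-\infty$. It follows that $1/\mu(x)=o(1/y)$, that $q(y)=o(y^{-2})$, and that $e^{c|x|}\lesssim y^{-\alpha}$ for every $c$.

We compare $G$ with $y^\alpha$. By (2.4),

$$\big(y^{2\alpha}(y^{-\alpha}G)'\big)'=y^{\alpha-2}\big(\alpha(1-\alpha)-y^2q\big)G\ge0$$

near $0$, so $(y^{-\alpha}G)'\le Cy^{-2\alpha}$ there. The Cauchy–Schwarz inequality gives $G\le y^{1/2}$, so $y^{-\alpha}G\to0$. Integration yields $G\lesssim y^{1-\alpha}$. Then $u'=qG\lesssim y^{-1-\alpha}$ and $|G'|=|u|\lesssim y^{-\alpha}$.

For the higher derivatives, note that $d/dy=\mu^{-1}d/dx$ and $\mu'/\mu=(b-a')/a$. Inductively, $q^{(\ell)}(y)$ is $\mu(x)^{-2-\ell}$ times a polynomial in $1/a,a',\dots,a^{(\ell)},b,\dots,b^{(\ell-1)}$ evaluated at $x$. By (2.2) we get $|q^{(\ell)}|\lesssim y^{-2-\ell-\alpha}$ for $\ell\le s-1$. Since $\alpha$ is arbitrary, Leibniz's rule applied to $G''=-qG$ gives $|G^{(\ell)}|\lesssim y^{1-\ell-\alpha}$ successively for all $\ell\le s+1$. ∎

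**4.2 Proposition.** *The projection $v:=\Pi u$ satisfies $\|v\|_\infty^2\lesssim2^J$ and $\|u-v\|\lesssim t_N$.*

*Proof.* Fix $\alpha>0$ with $2\alpha<\min(\varepsilon,\,1-2s\varepsilon,\,\frac1{2s+1})$. We insert Lemma 4.1 into (3.1). For $m\ge2C_0$ we take $\ell=s$ and use $w\ge m2^{-j-1}$ on $I_\lambda$. Otherwise we take $\ell=0$. In both cases

$$|\langle u,\psi_\lambda\rangle|\lesssim2^{-j(1/2-\alpha)}m^{-s-\alpha},$$

and the finitely many levels below $j_0$ only affect the constant. Consequently $\|v\|_\infty\lesssim\sum_{j<J/\varepsilon}2^{j\alpha}\lesssim2^{J/2}$.

By (4.1), an index outside $\Lambda$ has $j>J$ and satisfies $m\ge m_j$ or $2^{j+1}\ge\min(2^{J/\varepsilon},N2^{-J})$. Indices of the first kind contribute to $\|u-v\|^2$ at most a multiple of

$$\sum_{j>J}2^{-j(1-2\alpha)}m_j^{1-2s-2\alpha}=2^{-2Js}\sum_{j>J}2^{-(j-J)(1-2s\varepsilon-2\alpha)/(1-\varepsilon)}\lesssim2^{-2Js}.$$

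Those of the second kind contribute at most a multiple of

$$2^{-J(1-2\alpha)/\varepsilon}+(2^J/N)^{1-2\alpha}\le2^{-2Js}+(2^J/N)^{2s/(2s+1)}.$$

The last term is a weighted geometric mean of $2^{-2Js}$ and $N^{-1}2^{2J}$, so it is at most $t_N^2$. ∎

**4.3 Proposition.** *The operator $D:=\hat P-\Pi P$ on $V$ satisfies*

$$\mathbb E\|Dv\|^2\lesssim\frac{2^{2J}}N,\qquad\mathbb E\|D\|^2\to0,\qquad\mathbb E\|\Pi^\circ Dv\|^2\lesssim\frac{2^J}N,\qquad\mathbb E\|\Pi^\circ D\|^2\lesssim\frac{2^{2J}}N.$$

*Proof.* We begin with the usual variance bound for chains with a spectral gap. Let $Z_n=z(Y_{n-1},Y_n)$ be square integrable. Let $z_1(Y_1)$ and $z_0(Y_0)$ be the conditional expectations of $Z_1-\mathbb EZ_1$ given $Y_1$ and given $Y_0$. For $i\ge1$ the Markov property gives

$$|\operatorname{Cov}(Z_1,Z_{1+i})|=|\langle z_1,P^{i-1}z_0\rangle|\le\kappa^{i-1}\mathbb EZ_1^2,$$

whence

$$\operatorname{Var}\Big(\sum_{n=1}^NZ_n\Big)\lesssim N\,\mathbb EZ_1^2.\tag{4.3}$$

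For fixed $f\in V$ and $\lambda\in\Lambda$, the variable $\langle Df,\psi_\lambda\rangle$ is a centred average of this type. Therefore $\mathbb E\langle Df,\psi_\lambda\rangle^2\lesssim N^{-1}\langle P(f^2),\psi_\lambda^2\rangle$.

Put $\Psi:=\sum_{\lambda\in\Lambda}\psi_\lambda^2$ and $\Psi^\circ:=\sum_{\lambda\in\Lambda^\circ}\psi_\lambda^2$. We sum over $\lambda$ and bound operator norms by Hilbert–Schmidt norms. Up to a factor of order $N^{-1}$, the four expectations are then bounded by

$$\langle P(v^2),\Psi\rangle,\qquad\langle P\Psi,\Psi\rangle,\qquad\langle P(v^2),\Psi^\circ\rangle,\qquad\langle P\Psi,\Psi^\circ\rangle.$$

The operator $P$ is a contraction on $L^1$ and on $L^\infty$. We have $\|v^2\|_{L^1}\le1$, while $\|v^2\|_\infty$, $\|\Psi\|_{L^1}$ and $\|\Psi^\circ\|_\infty$ are all $O(2^J)$. This proves the first, third and fourth bound.

For the second, (4.2) gives

$$\|\Psi\|^2\le2\sum_{\lambda\in\Lambda}\int_0^1\psi_\lambda^2\sum_{|\lambda'|\le|\lambda|}\psi_{\lambda'}^2\lesssim\sum_{\lambda\in\Lambda}2^{|\lambda|}\lesssim N.$$

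Thus $N^{-1/2}\Psi$ is bounded in $L^2$. It tends to zero in $L^1$, and hence weakly in $L^2$. Since $P$ is compact, $N^{-1}\langle P\Psi,\Psi\rangle\to0$. ∎

The next step is the classical residual argument, compare (Davis and Kahan 1970). From now on we work on events whose probability tends to one.

**4.4 Proposition.** *With a suitable normalization of $\hat u$,*

$$|\hat\kappa-\kappa|+\|\hat u-v\|+\|\hat u-u\|=O_P(t_N).$$

*Proof.* As $P$ is compact and $\Pi\to\mathrm{Id}$ strongly, we have $\|\hat P\Pi-P\|\le\|D\|+\|\Pi P\Pi-P\|\to0$ in probability. By Weyl's inequality, the $i$-th largest positive eigenvalues of two compact selfadjoint operators differ by at most the norm of their difference. So the three largest eigenvalues of $\hat P$ converge to $1$, $\kappa$ and $\kappa_2$.

The largest is at least $\langle\hat P\mathbf 1,\mathbf 1\rangle=1$. Hence $\hat\kappa$ is the second one, it is simple, and all others have distance at least some fixed $c>0$ from $\kappa$.

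Let $\hat u$ be the orthogonal projection of $v$ onto the eigenspace of $\hat\kappa$. Expanding $v$ in an eigenbasis of $\hat P$ and using $\kappa v=\Pi Pu$, we find

$$(\hat\kappa-\kappa)^2\|\hat u\|^2+c^2\|v-\hat u\|^2\le\|(\hat P-\kappa)v\|^2=\|Dv+\Pi P(v-u)\|^2=O_P(t_N^2).$$

Together with Proposition 4.2 this gives $\|\hat u-u\|=O_P(t_N)$. In particular $\|\hat u\|\to1$, and the bound for $\hat\kappa$ follows. ∎

*Proof of Theorem 3.3.* The equations $\hat\kappa\hat u=\hat P\hat u$ and $\kappa v=\Pi Pu$ yield

$$\hat\kappa\hat u-\kappa u=\kappa(v-u)+\Pi P(\hat u-u)+D\hat u.\tag{4.4}$$

We bound the derivative of each term on $I$. Let $I':=[\delta/2,1-\delta/2]$. From some fixed level on, every $I_\lambda$ that meets $I$ lies in $I'$. Termwise differentiation shows

$$\sup_I|f'|\lesssim\sum_j2^{3j/2}\max\big\{|\langle f,\psi_\lambda\rangle|:|\lambda|=j,\ I_\lambda\cap I\ne\emptyset\big\}\tag{4.5}$$

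whenever the right-hand side is finite.

The first term in (4.4) involves only levels $j>J$. Since $u\in C^{s+1}(I')$, its relevant coefficients are $O(2^{-j(s+3/2)})$ by (3.1). So (4.5) gives $\sup_I|(v-u)'|\lesssim2^{-Js}$.

For the second term put $g:=P(\hat u-u)$. The spectral theorem gives $\|g\|+\|Lg\|\lesssim\|\hat u-u\|$. Because $S$ is positive and $C^1$ on $I'$, (2.3) implies $\|g''\|_{L^2(I')}\lesssim\|\hat u-u\|$. By (3.1) the relevant coefficients of $\Pi g$ are $O(2^{-2j}\|\hat u-u\|)$, the finitely many coarse ones being bounded by $\|g\|$. So (4.5) gives $\sup_I|(\Pi g)'|=O_P(t_N)$.

The third term coincides on $I$ with $\Pi^\circ D\hat u$. Propositions 4.3 and 4.4, together with $t_N\lesssim2^{-J/2}$, show

$$\|\Pi^\circ D\hat u\|\le\|\Pi^\circ Dv\|+\|\Pi^\circ D\|\,\|\hat u-v\|=O_P\big(N^{-1/2}2^{J/2}\big).$$

A function $f$ with levels at most $J+O(1)$ satisfies the Bernstein inequalities $\|f'\|\lesssim2^J\|f\|$ and $\|f'\|_\infty\lesssim2^{3J/2}\|f\|$, which follow level by level from Definition 3.1. Adding the three bounds and using $\hat\kappa-\kappa=O_P(t_N)$, we obtain

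$$\|\hat u'-u'\|_{L^2(I)}=O_P(r_N),\qquad\sup_I|\hat u'-u'|=O_P\big(t_N+N^{-1/2}2^{2J}\big).\tag{4.6}$$

It remains to take the quotient. In the variable $y=M(x)$, write (2.5) as $A/B$ and the quotient in (3.2) as $\hat A/\hat B$. Proposition 4.4 gives $\sup|\hat A-A|=O_P(t_N)$, and (4.6) gives $\|\hat B-B\|_{L^2(I)}=O_P(r_N)$. Since $u'>0$, we have $B\ge2c$ on $I$ for some $c>0$. At points of $I$ with $|\hat B-B|\le c$,

$$|\hat A/\hat B-A/B|\le c^{-1}\big(|\hat A-A|+\sigma_1^2|\hat B-B|\big),$$

and truncation can only reduce the error. At the other points the truncated estimator has error at most $\sigma_1^2$, so the same bound holds. If $2^{4J}=o(N)$, then by (4.6) there are no such points with probability tending to one, and no truncation is needed.

Squaring and integrating over $I$ with $dy=\mu(x)\,dx$ proves the risk bound. The last assertion follows because $\mu$ is bounded away from zero on compact sets. ∎

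The following example is not part of the proof. It explains the restriction in Definition 3.2.

**4.5 Example.** *Let $dX_t=-X_t\,dt+\sqrt2\,dW_t$ and $2^J\sim N^\theta$ with $0<\varepsilon<\theta<\frac13$, and use all of $\Lambda(J,\varepsilon)$. If $\Delta$ is small enough, then $\|\hat P\|\to\infty$ in probability.*

*Proof.* Choose $\beta>0$ so small that $\gamma:=\theta-\varepsilon-\beta(1-\varepsilon)>\beta$, and $\Delta$ so small that $\rho:=e^{-\Delta}>1-2\beta$. Take $2^j\sim N^{1+\gamma}$ and $h:=2^{(J-j)/(1-\varepsilon)}\sim N^{\beta-1}$.

For large $N$, the wavelets of level $j$ with $h/2<k2^{-j}<h$ have indices in $\Lambda(J,\varepsilon)$ and are supported in $H:=[h/4,2h]$. Each has modulus at least $c2^{j/2}$ on a set of measure $\gtrsim2^{-j}$. The union $U\subset H$ of these sets has measure $\gtrsim h$.

The density of $(Y_0,Y_i)$ at $(M(x),M(x'))$ is

$$p_i=(1-\rho^{2i})^{-1/2}\exp\Big(\frac{2\rho^ixx'-\rho^{2i}(x^2+x'^2)}{2(1-\rho^{2i})}\Big).$$

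For $M(x)\in H$ we have $x<0$, $x^2=(2+o(1))\log(1/h)$ and $x^2\le2\log(4/h)$. Hence on $H^2$

$$p_1=h^{-2\rho/(1+\rho)+o(1)},\qquad p_i\lesssim h^{-2\rho^i/(1+\rho^i)}.$$

In particular $p_i\lesssim1/h$ for all $i$, and $p_i\lesssim1$ for $i\ge\log N$. Thus $\sum_{i\le N}\sup_{H^2}p_i\lesssim N$.

The number of $n$ with $Y_{n-1},Y_n\in U$ has mean $Nh^{2/(1+\rho)+o(1)}\to\infty$. By (4.3) and Chebyshev's inequality it is positive with probability tending to one. On the other hand, the expected number of pairs of observations in $H$ at distance at most $2C_02^{-j}$ is $O(N^2h2^{-j})=O(N^{\beta-\gamma})$, which tends to zero.

With probability tending to one there are therefore $n$, $\lambda$ and $\lambda'$ such that $I_\lambda$ contains only the observation $Y_{n-1}$, $I_{\lambda'}$ contains only $Y_n$, and

$$|\langle\hat P\psi_\lambda,\psi_{\lambda'}\rangle|=\frac{|\psi_\lambda(Y_{n-1})\psi_{\lambda'}(Y_n)|}{2N}\gtrsim N^\gamma.\qquad∎$$

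The proof in (Reiß 2004) asserts that $\hat P-P$ tends to zero in the operator norm of the energy space. This would bound the spectral radius of $\hat P$ by $1+o_P(1)$. For $\theta=\frac1{2s+3}$ the example contradicts this for each $\varepsilon<\frac1{2s+3}$, that is, precisely when Definition 3.2(i) does not apply.
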